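# Efficient nonparametric estimation of Gaussian variance mixtures on ℝ

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of a bounded variance mixture of centered Gaussian densities under integrated squared loss. At every such density that is not Gaussian, we determine the local asymptotic minimax risk, constant included. It is the value of an obstacle problem for Green potentials, and no regularity of the mixing distribution is required. A single data-driven projection estimator, built on Müntz bases, attains this risk at all these densities. When the inverse variance ranges over $[\alpha,\beta]$, the minimax risk is equivalent to $n^{-1}\{\mathrm{AGM}(\beta,\beta-\alpha)\log n/(2\pi^3)\}^{1/2}$, where AGM is the arithmetic-geometric mean. This settles a question left open by Belomestny, Comte and Genon-Catalot. Over all variance mixtures bounded by $L$, the minimax risk is equivalent to $L\log^2n/(\pi^2n)$. The Student, Laplace and stable densities are treated as examples.

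## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density of the form

$$f(x)=\int_0^\infty\sqrt{\frac{\lambda}{2\pi}}\,e^{-\lambda x^2/2}\,\Pi(d\lambda),\tag{1}$$

where the probability $\Pi$ on $(0,\infty)$ is the law of the inverse variance. The Student, Laplace, logistic and symmetric stable densities all have this form (see Andrews and Mallows 1974). We ask how accurately $f$ can be estimated in $\mathbb L^2(\mathbb R)$.

Belomestny et al. (2019) compare Hermite and sine cardinal projection estimators, and variance mixtures mark the limits of their results in two places. If the variance stays in a compact subset of $(0,\infty)$, the Hermite estimator has rate $\sqrt{\log n}/n$, but the authors point out that no lower bound is known. For the Cauchy density, their Hermite rate loses a power of $n$, while the sine cardinal rate is $\log n/n$. For the Laplace density, every kernel estimator, the sine cardinal one included, loses a power of $n$ in turn.

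Lower bounds are available for *mean* mixtures: see Kim (2014) and Kim and Guntuboyina (2022), and Chen and Wu (2026) for the optimal Hellinger rate. Work on mixtures involving the variance gives Hellinger upper bounds for likelihood methods, which are parametric up to logarithmic factors when the variances are bounded above and below (Ghosal and van der Vaart 2001; Ignatiadis and Sen 2025). Han et al. (2026) reduce the dependence on the ratio of the extreme variances to a logarithmic one. Exact $\mathbb L^2$-constants are classical for classes defined by the decay of the Fourier transform, where kernel estimators are efficient (Ibragimov and Has'minskii 1983; Efromovich 2008). We know of no matching lower bound or efficient estimator for model (1).

We solve the problem for all bounded densities (1). For each non-Gaussian $f$, we define a number $D_n(f)$ and prove that the local minimax risk at $f$ is $D_n(f)/n$. One estimator, which uses no information on $\Pi$, attains this risk for every such $f$. The number $D_n(f)$ ranges from order $\sqrt{\log n}$ to order $\log^2 n$, and we compute it in five regimes.

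The estimator projects on Gaussian functions with suitably placed variances. We borrow the Takenaka–Malmquist, or Müntz–Legendre, bases (see Borwein et al. 1994), weighted Fekete points and equilibrium measures (see Saff and Totik 1997), and the van Trees inequality (Gill and Levit 1995). The risk turns out to be a weighted phase-space volume, as Pinsker's constant is in Allard and Bölcskei (2026). The proof rests on two points. The first is a set of estimates for the Müntz projection kernel that hold uniformly over all choices of exponents. The second is that the two optimality conditions of a Fekete configuration provide, respectively, the bias bound and the least favorable submodel.

Section 2 defines the estimators and bounds their risk. Section 3 contains the lower bound. Explicit rates and constants are given in Sect. 4, and some remarks in Sect. 5. All proofs are in Sect. 6.

## 2 Projection estimators on Müntz bases

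### 2.1 Variance mixtures and Müntz bases

Let $\mathcal S$ be the set of bounded densities (1), and let $\mathcal S(L)=\{f\in\mathcal S: f(0)\le L\}$. For $f\in\mathcal S$, we set

$$M(d\lambda)=\sqrt{\lambda/2\pi}\;\Pi(d\lambda),\qquad \bar M(\lambda)=M([\lambda,\infty)),\qquad \alpha=\inf\operatorname{supp}\Pi,$$

$$p(y)=f(\sqrt{2y})=\int e^{-\lambda y}M(d\lambda),\qquad F(t)=\int_0^tp(y)\,dy .$$

The measure $M$ has mass $f(0)$, and $0\le\alpha\le2\pi f(0)^2$. We write $\|\cdot\|$ for the $\mathbb L^2$-norm and

$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2,$$

where the infimum is over all estimators.

Let $\Lambda=(s_1,\dots,s_N)$ be a list of positive numbers, with repetitions allowed. We identify it with the measure $\sum_j\delta_{s_j}$. Define the Blaschke product $B$ and the functions $e_1,\dots,e_N$ by

$$B(z)=\prod_{j=1}^N\frac{z-s_j}{z+s_j},\qquad \int_0^\infty e^{-zy}e_k(y)\,dy=\frac{\sqrt{2s_k}}{z+s_k}\prod_{j<k}\frac{z-s_j}{z+s_j}.$$

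The $e_k$ are orthonormal in $\mathbb L^2(\mathbb R^+)$, and we call their span $E_\Lambda$. If the $s_j$ are distinct, $E_\Lambda$ is spanned by the functions $e^{-s_jy}$. If they are all equal, the functions $e_k(x^2/2)$ span the first $N$ even Hermite functions, up to a change of scale.

### 2.2 Estimator and risk bound

For $\tau\ge0$, we define

$$\hat f_{\Lambda,\tau}(x)=e^{-\tau x^2/4}\sum_{k=1}^N\hat a_k\,e_k(x^2/2),\qquad \hat a_k=\frac1{2n}\sum_{i=1}^n|X_i|\,e^{\tau X_i^2/4}e_k(X_i^2/2).$$

Its risk is described through the Green function $g(z,s)=\log|(z+s)/(z-s)|$ of the right half-plane. Below, $\mu$ always denotes a positive measure on $(0,\infty)$ with $S_\mu:=\int s\,\mu(ds)<\infty$. We set

$$G_\mu(z)=\int g(z,s)\mu(ds),\qquad d_\mu(\omega)=\int\frac{2s\,\mu(ds)}{s^2+\omega^2},\qquad V_f(\mu)=\frac1\pi\int_0^\infty F(d_\mu(\omega))\,d\omega .$$

Note that $|B|=e^{-G_\Lambda}$. By Fubini's theorem,

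$$V_f(\mu)=\frac1{2\pi}\mathbb E_fT_\mu(X_1),\qquad\text{where}\quad\int\frac{4s\,\mu(ds)}{s^2x^2+T_\mu(x)^2}=1,\tag{2}$$

and $T_\mu(x)=0$ if the equation has no positive root. The function $T_\mu$ is nonincreasing in $|x|$ and plays the role of a local frequency cutoff.

**Proposition 1** *Let $\varepsilon>0$, $0<\eta\le1$, $f\in\mathcal S$ and $0\le\tau\le(1-\eta)\alpha$. For every list $\Lambda$,*

$$\mathbb E\|\hat f_{\Lambda,\tau}-f\|^2\le\sqrt\pi\Big(\int\frac{|B(\lambda-\tau/2)|}{\lambda^{1/4}}M(d\lambda)\Big)^2+(1+\varepsilon)\frac{V_f(\Lambda)}n+C\,\frac{(1+f(0))\log(2+S_\Lambda)}n,$$

*where $C$ depends only on $\varepsilon$ and $\eta$.*

### 2.3 Model selection

Proposition 1 suggests minimizing $V_f$ subject to a lower bound on the potential. Let

$$\Psi_n(\lambda)=\log\big(\sqrt n\,\lambda^{-1/4}\bar M(\lambda)\big),\qquad a_n=\max(\alpha/2,n^{-2}),\qquad \psi_n(s)=\Psi_n(s+\alpha/2)_+\mathbf 1_{s\ge a_n}.$$

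One may view $\Psi_n(\lambda)$ as a logarithmic signal-to-noise ratio at inverse variance $\lambda$. We define

$$\mathcal C_f(\psi)=\inf\{V_f(\mu):G_\mu\ge\psi\text{ on }(0,\infty)\},\qquad D_n(f)=\mathcal C_f(\psi_n).\tag{3}$$

We also set $b_n=b_n(f)=\max(e,\sup\{\lambda:\Psi_n(\lambda)\ge0\})$, so that $b_n\le\max(e,f(0)^4n^2)$.

Let $\chi$ be a real upper semicontinuous function on $[a,b]\subset(0,\infty)$, and let $\ell\in[1,\infty]$. A *Fekete list for $\chi$ at level $\ell$* is a list in $[a,b]$ that maximizes

$$\sum_j\chi(s_j)-\sum_{i<j}\min\{g(s_i,s_j),\ell\}$$

over both the points and their number $N\ge0$. Such a list exists, because the criterion is upper semicontinuous and the second sum grows at least quadratically in $N$.

For $n\ge16$, let $H=\log\log n$ and $\Gamma=\{e^{j/H}:j\in\mathbb Z\}\cap[n^{-3},n^3]$. A *staircase* is a function

$$\chi=\max_{t\in\mathcal T}\,t\,\mathbf 1_{[a,b(t)]},\qquad \mathcal T\subset\Gamma\cap[1,3\log n],\quad a,b(t)\in\Gamma,\quad a<b(t).$$

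Let $\Lambda(\chi)$ be a Fekete list at level $H$ for $\chi$ restricted to its support. If $\mathcal T$ is empty, we take $\chi=0$ and the empty list. The collection $\mathcal M_n$ consists of the pairs $m=(\Lambda(\chi),\tau)$ with $\tau\in\Gamma\cup\{0\}$. There are $O(H^2)$ possible heights and $O(H\log n)$ grid points, so $\log|\mathcal M_n|=O(H^3)$.

We select $m$ by hold-out (see Massart 2007). Set aside the last $n_2=\lfloor n/(2H)\rfloor$ observations. Compute $\hat f_m$ from the others, and truncate its values to $[0,H]$ to obtain $\check f_m$. The final estimator is

$$\tilde f_n=\check f_{\hat m},\qquad \hat m=\arg\min_{m\in\mathcal M_n}\Big\{\|\check f_m\|^2-\frac2{n_2}\sum_{i>n-n_2}\check f_m(X_i)\Big\}.$$

**Theorem 1** *For all $L,\varepsilon>0$, there exist $C$ and $n_0$ such that, for $n\ge n_0$ and every $f\in\mathcal S(L)$,*

$$n\,\mathbb E_f\|\tilde f_n-f\|^2\le(1+\varepsilon)D_n(f)+\varepsilon\sqrt{\log n}+CH^5\log b_n(f).$$

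## 3 Lower bound and efficiency

For $0<\varepsilon<1$, consider the neighborhood

$$\mathcal U_\varepsilon(f)=\{f_1\in\mathcal S:\ |f_1-f|\le\varepsilon f,\ \ |\bar M_1-\bar M|\le\varepsilon\bar M\},$$

where $\bar M_1$ is associated with $f_1$ and both inequalities hold pointwise. Our main result is the following.

**Theorem 2** *For every non-Gaussian $f\in\mathcal S$ and every $0<\varepsilon<1$,*

$$1\le\liminf_{n\to\infty}\frac{n\,R_n(\mathcal U_\varepsilon(f))}{D_n(f)}\le\limsup_{n\to\infty}\sup_{f_1\in\mathcal U_\varepsilon(f)}\frac{n\,\mathbb E_{f_1}\|\tilde f_n-f_1\|^2}{D_n(f)}\le1+\varepsilon .$$

Thus $D_n(f)/n$ is the exact local minimax risk, and $\tilde f_n$ attains it with no cost for adaptation. The law $\Pi$ may be discrete or singular, and $f$ need not have any moment.

## 4 Rates of convergence and discussion

### 4.1 Explicit rates and constants

**Proposition 2** *Let $f\in\mathcal S$ be non-Gaussian, and let $c>0$.*

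(i) *If $\beta=\sup\operatorname{supp}\Pi<\infty$, then*
$$D_n(f)\sim\Big(\frac{\mathrm{AGM}(\beta,\beta-\alpha)\,\log n}{2\pi^3}\Big)^{1/2}.$$

(ii) *If $-\log\bar M(\lambda)\sim c\lambda^\gamma$ as $\lambda\to\infty$, with $\gamma>1$, and $w_\gamma=\frac2\pi\int_0^{\pi/2}\sin^\gamma\theta\,d\theta$, then*
$$D_n(f)\sim\Big(\frac{\gamma}{\pi^3(\gamma+1)}\Big)^{1/2}\Big(\frac{w_\gamma}c\Big)^{1/(2\gamma)}\Big(\frac{\log n}2\Big)^{(\gamma+1)/(2\gamma)}.$$

(iii) *If $-\log\bar M(\lambda)\sim c\lambda$, then*
$$D_n(f)\sim\frac{\log n}{\pi^2}\int\frac{f(x)\,dx}{\sqrt{x^2+4c}}.$$

(iv) *If $-\log\bar M(\lambda)\sim c\lambda^\gamma$ with $0<\gamma<1$, then*
$$D_n(f)\sim\frac{f(0)}{\pi^2}\Big(\frac1\gamma-1\Big)\log n\,\log\log n.$$

(v) *If $\bar M(\lambda)=\lambda^{-r+o(1)}$ with $r\ge0$, then*
$$D_n(f)\sim\frac{f(0)\log^2n}{\pi^2(4r+1)}.$$

The Student density with $\nu$ degrees of freedom falls under (iii) with $c=\nu/2$. The Laplace density falls under (v) with $r=1/2$. A symmetric stable density of index $q<2$ has $\gamma=q/(2-q)$. Its local minimax rate is therefore $(\log n)^{1/q}/n$ for $q\ge1$, and $\log n\log\log n/n$ for all $q<1$.

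### 4.2 Minimax risk on two classes

For $0\le\alpha_0<\beta<\infty$, let $\mathcal G(\alpha_0,\beta)$ be the set of densities (1) with $\Pi([\alpha_0,\beta])=1$.

**Theorem 3** *As $n\to\infty$,*

$$R_n(\mathcal G(\alpha_0,\beta))\sim\sqrt{\frac{\mathrm{AGM}(\beta,\beta-\alpha_0)}{2\pi^3}}\;\frac{\sqrt{\log n}}n,\qquad R_n(\mathcal S(L))\sim\frac L{\pi^2}\,\frac{\log^2n}n .$$

*On each of these classes, the maximal risk of $\tilde f_n$ is equivalent to the minimax risk.*

The class $\mathcal G(v)$ of Belomestny et al. (2019, Sect. 4.4) is $\mathcal G(v^{-2},v^2)$. The rate they obtain for the Hermite estimator is therefore optimal. The second statement shows that dropping every assumption except the bound on $f$ costs only a factor of order $(\log n)^{3/2}$.

### 4.3 Comparison with kernel estimators

Let $f^*$ be the characteristic function of $f$. Watson and Leadbetter (1963) showed that the smallest risk of a kernel estimator, even when the kernel may depend on $f$, is

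$$\frac1{2\pi}\int\frac{|f^*(t)|^2(1-|f^*(t)|^2)}{1+(n-1)|f^*(t)|^2}\,dt .$$

Table 1 compares this quantity with Theorem 2.

**Table 1** Asymptotic value of $n$ times the risk

| Density | Local minimax risk | Best kernel estimator |
|---|---|---|
| Case (i) | $\sqrt{\mathrm{AGM}(\beta,\beta-\alpha)\log n/(2\pi^3)}$ | $\sqrt{\beta\log n}/\pi$ |
| Cauchy, $1/(\pi(1+x^2))$ | $\log n/(2\pi^2)$ | $\log n/(2\pi)$ |
| Laplace, $e^{-\lvert x\rvert}/2$ | $\log^2n/(6\pi^2)$ | of order $n^{1/4}$ |

### 4.4 Complexity

Belomestny et al. (2019) measure cost by the number of evaluations of basis functions at the observations. Each list in $\mathcal M_n$ has $O(\log^2n)$ points, by (9) below, and $|\mathcal M_n|=n^{o(1)}$. In this sense, $\tilde f_n$ reaches risk $\varepsilon^2$ uniformly on $\mathcal S(L)$ at cost $\varepsilon^{-2-o(1)}$. This count leaves out the construction of the lists, which do not depend on the data, and the integrals $\|\check f_m\|^2$.

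## 5 Concluding remarks

Every bounded Gaussian variance mixture can be estimated within a factor of order $\log^2n$ of the parametric rate, and (3) gives the exact factor. The even Hermite functions correspond to placing all exponents at one point. Efficiency is obtained by spreading them according to an equilibrium measure.

Our results are asymptotic, and the remainder terms decay slowly. They concern the $\mathbb L^2$-loss in dimension one with a known center. Other losses and multivariate mixtures are not treated here.

## 6 Proofs

The constants $c,C>0$ may change from line to line.

### 6.1 Two lemmas on the projection kernel

Constants in this subsection are absolute. Fix $\Lambda$ and write $d=d_\Lambda$, $S=S_\Lambda$. Let $P$ be the orthogonal projection on $E_\Lambda$, with kernel $K(y,y')=\sum_ke_k(y)e_k(y')$. Set

$$A(s)=\int_0^\infty e^{-sy}K(y,y)\,dy,\qquad u_z(y)=e^{-zy}.$$

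Let $\mathbf B$ be the operator on $\mathbb L^2(\mathbb R^+)$ that multiplies Laplace transforms by $B$. It is an isometry, because $|B(i\omega)|=1$. Its range consists of the functions whose transform vanishes on $\Lambda$, with multiplicities, so $P=I-\mathbf B\mathbf B^*$.

The function $1-B$ is the Laplace transform of a real function $\kappa\in E_\Lambda$ with $\kappa(0)=2S$. Thus $\mathbf Bu=u-\kappa\star u$, which has two consequences. First, $\mathbf B^*u_z=B(z)u_z$, so

$$(I-P)u_z=B(z)\,\mathbf Bu_z\qquad(\operatorname{Re}z>0).\tag{4}$$

Second, the restriction of $\mathbf Bu$ to $[0,h]$ depends only on $u\mathbf 1_{[0,h]}$, so $\int_0^h|\mathbf Bu|^2\le\int_0^h|u|^2$. Hence

$$\int|\mathbf Bu|^2w\le\int|u|^2w\qquad\text{for every nonincreasing }w\ge0.\tag{5}$$

**Lemma 1**

(i) *We have $K(y,y)=\int_y^\infty\kappa^2\le2S$. For every nonincreasing $w\ge0$,*
$$\int_0^{y'}K(y,y')^2w(y)\,dy\le\int_0^{y'}\kappa(y'-y)^2w(y)\,dy.$$

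(ii) *For all $s>0$, $\ \big|A(s)-\frac1{\pi s}\int_0^\infty(1-e^{-sd(\omega)})\,d\omega\big|\le C$.*

(iii) *For all $s>0$, $\ \iint K(y,y')^2(e^{-sy}-e^{-sy'})^2dy\,dy'\le C\min(1,S/s)$.*

*Proof* (i) Expanding $I-\mathbf B\mathbf B^*$ gives, for $y\le y'$,

$$K(y,y')=\kappa(y'-y)-\int_0^y\kappa(y-t)\kappa(y'-t)\,dt.$$

So $K(y,y)=2S-\int_0^y\kappa^2$, and this tends to $0$ at infinity. On $[0,y']$, the function $K(\cdot,y')$ is the image under $\mathbf B$ of $\kappa(y'-\cdot)\mathbf 1_{[0,y']}$, and (5) applies.

For (ii) and (iii), rescaling $\Lambda$ reduces the problem to $s=1$. Let $q=-B'/B=\sum_j2s_j/(s_j^2-z^2)$. Then $q(i\omega)=d(\omega)$, and $q'(i\omega)$ is purely imaginary. On the disc $|z-i\omega|\le|\omega|/4$ we have $|s_j^2-z^2|\ge\frac7{16}(s_j^2+\omega^2)$, so $|q|\le3d(\omega)$. For $|\omega|\ge8$ and $0\le t\le1$, Cauchy's estimates give

$$q(t+i\omega)=d(\omega)+tq'(i\omega)+O(d(\omega)/\omega^2),\qquad q'(i\omega)=O(d(\omega)/|\omega|).$$

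Put $m(\omega)=B(1+i\omega)/B(i\omega)$ and $m_0=e^{-d}$. Integrate the expansion in $t$, and use $|e^{-d(1+\zeta)}-e^{-d}|\le|\zeta|$ for complex $|\zeta|\le1/2$. We obtain

$$\big||B(\tfrac12+i\omega)|^2-m_0(\omega)\big|\le\frac C{1+\omega^2},\qquad|m(\omega)-m_0(\omega)|\le\frac C{1+|\omega|}.\tag{6}$$

For bounded $\omega$ these inequalities hold because all terms have modulus at most $1$.

Let $U_t$ denote multiplication by $e^{-ty}$. For an operator $Z$ of finite rank, Plancherel's formula gives the Hilbert–Schmidt norm

$$\|ZU_t\|_{HS}^2=\frac1{2\pi}\int_{\mathbb R}\|Zu_{t-i\omega}\|^2d\omega .$$

By (4), $A(1)=\|PU_{1/2}\|^2_{HS}=\frac1{2\pi}\int_{\mathbb R}(1-|B(\frac12+i\omega)|^2)\,d\omega$. So (ii) follows from (6).

Let $\mathbf B_1$ multiply Laplace transforms by $B(z+1)$. The integral in (iii) equals

$$2\|PU_1(I-P)\|_{HS}^2=2\|PU_1\mathbf B\|^2_{HS}=2\|P\mathbf B_1U_1\|_{HS}^2 .$$

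Since $P\mathbf B=0$, we have $\|P\mathbf B_1u_{1-i\omega}\|\le\|(\mathbf B_1-m_0(\omega)\mathbf B)u_{1-i\omega}\|$. The integral is therefore at most

$$\frac1{2\pi^2}\iint_{\mathbb R^2}\frac{|m(\omega')-m_0(\omega)|^2}{1+(\omega-\omega')^2}\,d\omega\,d\omega'\le C+C\iint_{(0,\infty)^2}\frac{(m_0(\omega')-m_0(\omega))^2}{(\omega-\omega')^2}\,d\omega\,d\omega',$$

by (6) and the evenness of $m_0$. The function $\Phi(t)=m_0(e^t)$ takes values in $[0,1]$ and satisfies $0\le\Phi'\le2de^{-d}\le1$. Hence $\int\Phi'^2\le1$, and the last double integral equals

$$\iint\frac{(\Phi(t+h)-\Phi(t))^2}{4\sinh^2(h/2)}\,dt\,dh\le\int\frac{h^2\,dh}{4\sinh^2(h/2)}<\infty .$$

Finally, the integral in (iii) is also at most $2A(2s)\le2S/s$. □

Integrating (ii) in $s$ shows that, if $p_1$ is the Laplace transform of a finite positive measure on $(0,\infty)$, then

$$\Big|\int_0^\infty p_1(y)K(y,y)\,dy-\frac1{2\pi}\int_{\mathbb R}p_1(x^2/2)\,T_\Lambda(x)\,dx\Big|\le Cp_1(0).\tag{7}$$

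**Lemma 2** *Let $\delta>0$, $\rho\ge1$ and $0<\varepsilon\le1/2$. Let $0\le u(y)\le e^{-\delta y}$, and let $v:(0,\infty)\to[0,1]$ be locally Lipschitz with $y|v'(y)|\le\rho(1+\delta y)$ almost everywhere. Then*

$$\iint K(y,y')^2\sqrt{\frac{y'}y}\,v(y)u(y')\,dy\,dy'\le\int u(y)v(y)K(y,y)\,dy+C\rho\sqrt\varepsilon\,A(\delta)+C\varepsilon^{-5/2}\log\Big(2+\frac S\delta\Big).$$

*Proof* By scaling we may take $\delta=1$. We split the domain into three parts.

On $\{y<\varepsilon y'\}$, apply Lemma 1(i) with $w(y)=y^{-1/2}\mathbf 1_{y<\varepsilon y'}$ and put $t=y'-y$. Then $y\le2\varepsilon t$ and $t\le y'\le2t$. This part is therefore at most

$$4\sqrt\varepsilon\int te^{-t}\kappa(t)^2dt\le4\sqrt\varepsilon\int(1-e^{-t})\kappa(t)^2dt=4\sqrt\varepsilon A(1).$$

On $\{|y-y'|\le\varepsilon y'\}$, we have $\sqrt{y'/y}\,v(y)\le v(y')+C\rho\varepsilon(1+y')$. Moreover $\int K(y,y')^2dy=K(y',y')$, and $\int ye^{-y}K(y,y)\,dy\le A(1)$ because $K(y,y)$ is nonincreasing. So this part is at most $\int u(y)v(y)K(y,y)\,dy+C\rho\varepsilon A(1)$.

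On the remaining set, $\sqrt{y'/y}\le\varepsilon^{-1/2}$ and $|e^{-sy}-e^{-sy'}|\ge\varepsilon e^{-sy'}(1-e^{-sy'})$. Hence

$$\int_{1/4}^\infty(e^{-sy}-e^{-sy'})^2\frac{ds}s\ge\varepsilon^2\int_{y'/4}^\infty e^{-2t}(1-e^{-t})^2\frac{dt}t\ge c\,\varepsilon^2e^{-y'}.$$

By Lemma 1(iii), this part is at most $C\varepsilon^{-5/2}\int_{1/4}^\infty\min(1,S/s)\,ds/s\le C\varepsilon^{-5/2}\log(2+S)$. □

### 6.2 Proof of Proposition 1

Write $y=x^2/2$. We have $\mathbb E\hat a_k=\int e_k(y)e^{\tau y/2}p(y)\,dy$. By (4),

$$f(x)-\mathbb E\hat f_{\Lambda,\tau}(x)=\int B(\lambda-\tau/2)\,e^{-\tau y/2}(\mathbf Bu_{\lambda-\tau/2})(y)\,M(d\lambda).$$

By (5) with $w=y^{-1/2}e^{-\tau y}$, the $\mathbb L^2(dx)$-norm of $e^{-\tau y/2}\mathbf Bu_{\lambda-\tau/2}$ is at most that of $e^{-\lambda x^2/2}$, which is $(\pi/\lambda)^{1/4}$. Minkowski's inequality gives the bias term.

After a change of variables, the integrated variance is at most $n^{-1}\int J_\lambda\,M(d\lambda)$, where

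$$J_\lambda=\iint K(y,y')^2\sqrt{y'/y}\;e^{-\tau y}e^{-(\lambda-\tau)y'}dy\,dy' .$$

Apply Lemma 2 with $v=e^{-\tau y}$, $\rho=1$ and $\delta=\lambda-\tau\ge\eta\lambda$. Since $K(y,y)$ is nonincreasing, $sA(s)$ is nondecreasing, so $A(\delta)\le A(\lambda)/\eta$. Taking the parameter of Lemma 2 small enough, we get

$$J_\lambda\le(1+\varepsilon)A(\lambda)+C_{\varepsilon,\eta}\{\log(2+S)+\lambda^{-1/2}\}.$$

We integrate in $\lambda$, using $\int\lambda^{-1/2}M(d\lambda)\le1$ and (7) with $p_1=p$. □

### 6.3 Properties of the obstacle problem

The function $F$ is increasing and concave with $F(0)=0$. Hence $V_f(c\mu)\le cV_f(\mu)$ for $c\ge1$, and $\mathcal C_f$ is monotone and subadditive. Dilating $\mu$ by $c$ and multiplying its mass by $c$ turns $d_\mu$ into $d_\mu(\cdot/c)$. Thus $\mathcal C_f(c\psi(\cdot/c))=c\,\mathcal C_f(\psi)$.

**Lemma 3**

(i) *We have $V_f(\mu)\le\sqrt{S_\mu}/\pi$ and $V_f(\mu)\le f(0)\,\mu((0,\infty))$.*

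(ii) *We have $\mathcal C_f(t\mathbf 1_{(0,b]})\le\sqrt{tb}$. If $b\ge1$, then also $\mathcal C_f(t\mathbf 1_{(0,b]})\le\sqrt t+f(0)\,t\log b$.*

(iii) *If $J\subset(0,R]$ is an interval of length at most $\delta\le1$, then*
$$\mathcal C_f(t\mathbf 1_J)^2\le t\max\{2\sqrt\delta,\ R/\log(2/\sqrt\delta)\}.$$

(iv) *Let $\sigma$ have bounded support and $S_\sigma<\infty$, and let $G_\sigma$ be bounded and continuous on $\{\operatorname{Re}z>0\}$. If $G_\mu\ge G_\sigma$ on $\operatorname{supp}\sigma\cap(0,\infty)$, then $d_\mu\ge d_\sigma$.*

(v) *If $\delta>0$ and $R\ge2\pi V_f(\mu)/F(\delta)$, then*
$$V_f(\mu)\ge\frac{2F(\delta)}{\pi^2\delta}\int_R^\infty G_\mu(s)\frac{ds}s .$$

*Proof* For (i), use $T_\mu^2\le4S_\mu$ and $F(t)\le f(0)t$.

Let $h(t)=\int_0^tg(1,u)\,du/u$. For $t\le1$, $h(t)=2\sum_{j\ge0}t^{2j+1}/(2j+1)^2$, which lies between $2t$ and $\pi^2t/4$. Also $h(t)+h(1/t)=\pi^2/2$.

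The measure $t\,ds/s$ on $(0,b]$ has potential at least $th(1)\ge t$ on $(0,b]$. Applying (i) to it, either whole or split at $s=1$, gives (ii).

For (iii), if $\inf J\le\sqrt\delta$, use (ii). Otherwise place the mass $t/\log(2/\sqrt\delta)$ at $\inf J$ and use (i).

In (iv), the function $G_\sigma-G_\mu$ is subharmonic and bounded above on the half-plane minus $\operatorname{supp}\sigma$. Its upper limit is nonpositive at every boundary point, including infinity, except possibly at $0$. One exceptional point does not affect the maximum principle for functions bounded above (Ransford 1995, Sect. 3.6). So $G_\sigma\le G_\mu$ everywhere. We conclude with $d_\mu(\omega)=\lim_{t\downarrow0}G_\mu(t+i\omega)/t$.

For (v), the bounds on $h$ give $h(t)\le\pi\arctan(2t)$ for all $t>0$. Hence

$$\int_R^\infty G_\mu(s)\frac{ds}s=\int h(s/R)\,\mu(ds)\le\frac\pi2\int_{R/2}^\infty d_\mu(\omega)\,d\omega .$$

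As $d_\mu$ is nonincreasing, $\omega F(d_\mu(\omega))\le\pi V_f(\mu)$. So $d_\mu\le\delta$ on $[R/2,\infty)$, and there $F(d_\mu)\ge d_\mu F(\delta)/\delta$. □

Since $\Psi_n(\lambda)+\frac14\log\lambda$ is nonincreasing, we have

$$\Psi_n(\lambda)\le\tfrac14\log(b_n/\lambda)\ \text{ for }\lambda>b_n,\qquad\Psi_n(\lambda)\ge\tfrac14\log(b_n/\lambda)\ \text{ for }\lambda<b_n\text{ if }b_n>e.\tag{8}$$

**Lemma 4** *If $f\in\mathcal S$ is not Gaussian, there exists $c>0$ such that $D_n(f)\ge c\max(\sqrt{\log n},\log^2b_n)$ for large $n$. In particular, $H^5\log b_n=o(D_n(f))$.*

*Proof* Let $G_\mu\ge\psi_n$ and write $V=V_f(\mu)$. As $\Pi$ is not a point mass, there is a nondegenerate compact interval $J\subset(0,\infty)$ on which $\psi_n\ge\frac13\log n$ for large $n$. Since $\int_Jg(\lambda,s)\,d\lambda\le Cs/(1+s^2)$, we get $d_\mu(1)\ge c\log n$. The function $\omega^2d_\mu(\omega)$ is nondecreasing, so $d_\mu\ge1$ on $(0,\sqrt{c\log n}]$. Therefore $V\ge c\sqrt{\log n}$.

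If $b_n>e$, then (8) gives $\psi_n(s)\ge\frac14\log(b_n/2s)$ for $s\ge a_n$. Lemma 3(v) with $\delta=1$ yields $V\ge c\log_+^2(b_n/(CV))$. Whether or not $CV\le\sqrt{b_n}$, it follows that $V\ge c\log^2b_n$.

The geometric mean of the two bounds is $c(\log n)^{1/4}\log b_n$, which gives the last claim. □

Next we show that small changes of the obstacle do not matter. Let

$$\varphi(s)=\Psi_n(\max(s,a_n)+\alpha/2),\qquad s\in\mathbb R.$$

This function is nonincreasing and upper semicontinuous. For $f\in\mathcal S(L)$, it is at most $\log n+\log L$. For small $\eta>0$ and $s>0$, set

$$\psi^+(s)=(1+\eta)\Big\{\varphi\Big(\frac s{1+\eta}-\eta\Big)+7H\Big\}_+\mathbf 1_{s\ge a_n-\eta},\qquad\psi^-(s)=\{\varphi(s+\eta)-7H\}_+\mathbf 1_{s\ge a_n+\eta}.$$

Then $\psi^-\le\psi_n\le\psi^+$. We write $o_\eta$ for a quantity that does not depend on $n$ and tends to $0$ with $\eta$.

**Lemma 5** *For large $n$, uniformly over $f\in\mathcal S(L)$,*

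$$\mathcal C_f(\psi^+)\le(1+o_\eta)\,\mathcal C_f(\psi^-)+o_\eta\sqrt{\log n}+CH^2\log b_n .$$

*Proof* Let $r=(1+\eta)(1+2\sqrt\eta)$ and $s_0=r(a_n+\sqrt\eta)$. For $s\ge s_0$, we have $s/r\ge a_n+\eta$ and $s/r+\eta\le s/(1+\eta)-\eta$. By (8), $\psi^+$ vanishes beyond $b=4b_n(\log n)^{28}$. Therefore

$$\psi^+\le r\,\psi^-(\cdot/r)+28H\,\mathbf 1_{(0,b]}+4\log n\;\mathbf 1_{[a_n-\eta,s_0]} .$$

Since $a_n\le1+\pi L^2$, the last interval is uniformly bounded and has length $O(\sqrt\eta)$. We conclude by subadditivity and Lemma 3(ii)–(iii). □

### 6.4 Fekete lists

Let $\Lambda$ be a Fekete list for $\chi$ on $[a,b]$ at level $\ell$. Neither adding nor deleting a point can increase the criterion. This gives the first two of the following relations:

$$G_\Lambda\ge\chi\ \text{ on }[a,b],\qquad\sum_{i\ne j}\min\{g(s_i,s_j),\ell\}\le\chi(s_j),\qquad N\le C(1+\max\chi_+)\Big(1+\log\frac ba\Big).\tag{9}$$

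The third follows from the second, which allows at most $C(1+\max\chi_+)$ points in any interval $[s,es]$.

**Lemma 6** *Let $\chi$ be a staircase, and let $G_\mu\ge\chi+H$ on its support. For $n$ larger than an absolute constant, $V_f(\Lambda(\chi))\le(1+C/H)V_f(\mu)$.*

*Proof* We have $g(s,s')=k(|\log(s/s')|)$, where

$$k(u)=\log\coth(u/2)=2\sum_{j\ge0}\frac{e^{-(2j+1)u}}{2j+1}.$$

This function is decreasing and log-convex, and $k(u)=\log(2/u)+o(1)$ as $u\to0$.

Let $h=e^{-H}\le1/H$. Each $s_j$ lies in a closed interval $J_j$ of logarithmic length $h$ on which $\chi\ge\chi(s_j)$. Let $\sigma_j$ be the log-uniform probability on $J_j$, and let $\sigma=\sum_j\sigma_j$.

Take $s\in J_j$ and put $u=|\log(s_i/s_j)|$. If $u\ge4h$, then $k(u)\le H$, and log-convexity gives

$$G_{\sigma_i}(s)\le k(u-2h)\le k(u)\,k(2h)/k(4h).$$

If $u<4h$, then $G_{\sigma_i}(s)\le\frac2h\int_0^{h/2}k\le H+C$, while $\min(k(u),H)\ge H-C$. In both cases,

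$$G_{\sigma_i}(s)\le(1+C/H)\min\{g(s_i,s_j),H\}.$$

Summing over $i$ and using (9), we get

$$G_\sigma(s)\le(1+C/H)(\chi(s_j)+H)\le(1+C/H)G_\mu(s).$$

By Lemma 3(iv), $d_\Lambda\le e^hd_\sigma\le(1+C/H)d_\mu$, and the claim follows. □

### 6.5 Proof of Theorem 1

Fix a small $\eta>0$. Constants and thresholds on $n$ depend only on $L$ and $\eta$. We first exhibit a good model.

Take $\tau=0$ if $\alpha\le2\eta$. Otherwise take $\tau\in\Gamma\cap[\alpha-2\eta,\alpha-\eta]$, which is possible for large $n$ because $\alpha\le2\pi L^2$. In both cases $\tau\le(1-\eta')\alpha$, where $\eta'>0$ depends only on $\eta$ and $L$.

Let $\zeta(s)=\varphi(s-\eta)+H$. Put $t_{-1}=0$ and $t_k=e^{k/H}$ for $k\ge0$. Define a staircase $\chi$ as follows:

- $\mathcal T=\{t_k:k\ge0,\ t_{k-1}<\zeta(a_n)\}$;
- $a$ is the largest point of $\Gamma$ strictly below $a_n$;
- $b(t_k)$ is the smallest point of $\Gamma$ that is at least $\sup\{s:\zeta(s)>t_{k-1}\}$.

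By (8), these suprema are at most $1+b_n\log^4n$, so $\chi$ is well defined for large $n$. By construction, $\chi\ge\zeta$ on $[a_n,\infty)$. If $s\le b(t_k)$, then $\zeta(se^{-1/H})>t_{k-1}$, and also $t_k\le e^{1/H}t_{k-1}+1$. Hence $\chi+H\le\psi^+$ on the support of $\chi$ for large $n$.

Let $\Lambda=\Lambda(\chi)$. By (9), $\log(2+S_\Lambda)\le CH\log b_n$. Lemmas 6 and 5 give

$$V_f(\Lambda)\le(1+C/H)\,\mathcal C_f(\psi^+)\le(1+o_\eta)D_n(f)+o_\eta\sqrt{\log n}+CH^2\log b_n .$$

We turn to the bias. The range $\lambda<2n^{-2}$ contributes at most $n^{-1/2}$ to the integral in Proposition 1. For $\lambda\ge2a_n=\max(\alpha,2n^{-2})$, the point $s=\lambda-\tau/2$ satisfies $s\ge a_n$ and $\lambda\ge\max(s-\eta,a_n)+\alpha/2$. So

$$G_\Lambda(s)\ge\chi(s)\ge\zeta(s)\ge\Psi_n(\lambda)+H.$$

Since $\lambda^{-1/4}\le\sqrt n$ and $M\{\bar M\le u\}\le u$, this range contributes at most

$$\int_0^L\min\Big(\sqrt n,\frac1{u\sqrt n\log n}\Big)du\le\frac C{\sqrt n}.$$

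Truncation does not increase the error once $H\ge L$, and $n_2=o(n)$. Proposition 1 therefore gives, for $m_0=(\Lambda,\tau)$,

$$n\,\mathbb E\|\check f_{m_0}-f\|^2\le(1+o_\eta)D_n(f)+o_\eta\sqrt{\log n}+CH^2\log b_n.\tag{10}$$

It remains to control the selection step. Condition on the first subsample, and let $\nu$ be the centered empirical measure of the second. By the definition of $\hat m$,

$$\|\tilde f_n-f\|^2\le\|\check f_{m_0}-f\|^2+2\nu(\tilde f_n-\check f_{m_0}).$$

The variable $(\check f_m-\check f_{m_0})(X_n)$ is bounded by $H$ and has variance at most $H\|\check f_m-\check f_{m_0}\|^2$. By Bernstein's inequality, with probability at least $1-|\mathcal M_n|e^{-u}$,

$$2\nu(\check f_m-\check f_{m_0})\le\eta\|\check f_m-\check f_{m_0}\|^2+CHu/n_2\qquad\text{for all }m.$$

Integrating this tail bound yields

$$(1-2\eta)\,\mathbb E\|\tilde f_n-f\|^2\le(1+2\eta)\,\mathbb E\|\check f_{m_0}-f\|^2+CH^5/n.$$

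Together with (10), this proves the theorem for $\eta$ small enough. □

### 6.6 Proof of Theorem 2

We begin with the upper bound. Let $f_1\in\mathcal U_\varepsilon(f)$. It has the same $\alpha$ as $f$, because $\alpha=-\lim_{y\to\infty}y^{-1}\log p(y)$. Its function $\Psi_n$ exceeds that of $f$ by at most $\log2$. By (8), $b_n(f_1)\le16b_n$, and the obstacle of $f_1$ is at most $\psi_n+\mathbf 1_{(0,16b_n]}$. Since $V_{f_1}\le(1+\varepsilon)V_f$, Lemma 3(ii) gives

$$D_n(f_1)\le(1+\varepsilon)D_n(f)+C\log b_n.$$

Theorem 1, applied with an arbitrarily small parameter, and Lemma 4 give the upper bound.

For the lower bound, fix a small $\eta>0$ and let $\tau=\alpha+\eta$. Constants may now depend on $f$ and $\eta$. By Lemmas 4 and 5, it suffices to prove that, for large $n$,

$$nR_n(\mathcal U_\varepsilon(f))\ge(1-o_\eta)\,\mathcal C_f(\psi^-)-CH\log b_n.\tag{11}$$

*Step 1: the perturbation space.* Let $\chi(s)=\varphi(s+\eta)-7H$. Let $\Lambda$ be a Fekete list at level $\infty$ for $\chi$ on the compact interval $\{s\ge a_n+\eta:\chi(s)\ge0\}$. If the interval or the list is empty, then $\psi^-=0$ and there is nothing to prove. The points $s_j$ are distinct, and (9) gives

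$$V_f(\Lambda)\ge\mathcal C_f(\psi^-),\qquad N\le C\log^2n,\qquad\log(2+S_\Lambda)\le CH\log b_n .$$

Put $\lambda_j=s_j+\tau/2$, so that $\tau\le\lambda_j\le s_j+\eta+\alpha/2$. Let $B_j$ be $B$ without its $j$th factor. The second relation of (9) gives

$$|B_j(s_j)|^{-1}\le\sqrt n\,\lambda_j^{-1/4}\bar M(\lambda_j)(\log n)^{-7}.\tag{12}$$

Let $c_0=M([\alpha,\tau])>0$ and $\underline p(y)=\min\{p(y),f(0)e^{-\tau y}\}$. We have

$$c_0e^{-\tau y}\le\underline p\le f(0)e^{-\tau y},\qquad e^{-\eta y}p\le\underline p\le p .$$

The function $v=c_0e^{-\tau y}/\underline p$ takes values in $[c_0/f(0),1]$. By convexity of $\log p$,

$$y|(\log p)'(y)|\le\log(p(0)/p(y))\le C+\tau y.$$

Hence $y|v'(y)|\le C(1+\tau y)$.

Let $\mathcal E$ be the span of the functions $e^{-\lambda_jx^2/2}$, with the norm $\|h\|_0^2=\int h(x)^2/\underline p(x^2/2)\,dx$. Each $h\in\mathcal E$ equals $e^{-\tau y/2}\phi(y)$ with $y=x^2/2$ and $\phi\in E_\Lambda$. With $w^2=\sqrt2\,y^{-1/2}v/c_0$,

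$$\|h\|_0^2=\int\phi^2w^2\,dy,\qquad\|h\|^2=\int\phi^2w^2\underline p\,dy.$$

Choose a $\|\cdot\|_0$-orthonormal basis $h_1,\dots,h_N$ of $\mathcal E$ such that $h_1,\dots,h_{N-1}$ have zero integral and are also orthogonal in $\mathbb L^2(\mathbb R)$.

*Step 2: a lower bound on $W=\sum_{k\le N}\|h_k\|^2$.* Let $Q(y,y')$ be the kernel of the orthogonal projection on $wE_\Lambda$. Then $W=\iint Q(y,y')^2\underline p(y')\,dy\,dy'$. Define

$$Z(y,y')=w(y)K(y,y')\,\underline p(y')^{1/2}/w(y').$$

Since $Z(\cdot,y')\in wE_\Lambda$, the reproducing property and the Cauchy–Schwarz inequality give

$$W_0:=\int\underline p(y)K(y,y)\,dy=\iint Q(y,y')\,\underline p(y')^{1/2}Z(y,y')\,dy\,dy'\le\Big(W\iint Z^2\Big)^{1/2}.$$

Now $Z^2=K^2\sqrt{y'/y}\,v(y)\,(\underline p/v)(y')$, with $\underline p/v\le Ce^{-\tau y}$. Also $A(\tau)\le W_0/c_0$. Lemma 2 with $\delta=\tau$ therefore gives

$$\iint Z^2\le(1+\eta)W_0+C\log(2+S_\Lambda).$$

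It follows that $W\ge W_0/(1+\eta)-C\log(2+S_\Lambda)$.

The variables $e^{-\eta X_1^2/2}$ and $T_\Lambda(X_1)$ are both nonincreasing in $|X_1|$, so their covariance is nonnegative. By (7) with $p_1=e^{-\eta y}p$,

$$W_0\ge\frac1{2\pi}\mathbb E\big[e^{-\eta X_1^2/2}T_\Lambda(X_1)\big]-C\ge\mathbb E\big[e^{-\eta X_1^2/2}\big]V_f(\Lambda)-C.$$

Since $\|h_N\|^2\le f(0)$, we obtain

$$\sum_{k<N}\|h_k\|^2\ge(1-o_\eta)\,\mathcal C_f(\psi^-)-CH\log b_n.\tag{13}$$

*Step 3: the size of the mixing weights.* Let $h=\sum_j\theta_je^{-\lambda_jx^2/2}$ with $\|h\|_0=1$, so that $\phi=\sum_j\theta_ju_{s_j}$. Let $t_j$ be the function with Laplace transform $B_j(z)/(z+s_j)$. Then

$$\int\phi\,t_j=\frac{\theta_jB_j(s_j)}{2s_j},\qquad\int t_j^2=\frac1{2s_j}.$$

Multiplication by $y$ corresponds to $-d/dz$, and $-B_j'/B_j=d_{\Lambda\setminus\{s_j\}}(\omega)$ at $z=i\omega$. So Plancherel's formula gives

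$$\int yt_j^2\,dy=\frac1{4s_j^2}+\frac1{2\pi}\int_{\mathbb R}\frac{d_{\Lambda\setminus\{s_j\}}(\omega)}{s_j^2+\omega^2}\,d\omega\le\frac N{s_j^2}.$$

Hence $\int\sqrt y\,t_j^2\le\sqrt N s_j^{-3/2}$. Since $v$ is bounded below, $\int\phi^2y^{-1/2}\le C$. The Cauchy–Schwarz inequality and (12) now give

$$|\theta_j|\le\frac{CN^{1/4}s_j^{1/4}}{|B_j(s_j)|}\le CN^{1/4}\sqrt n\,\bar M(\lambda_j)(\log n)^{-7}.\tag{14}$$

*Step 4: the submodel.* Set

$$m_j=\frac{\bar M(\lambda_j)}{N\log n},\qquad c_n=1-\sum_jm_j\sqrt{2\pi/\lambda_j}=1-O(1/\log n),\qquad r=\frac{\log n}{\sqrt n}.$$

For $\xi\in[-r,r]^{N-1}$, define

$$f_\xi(x)=c_nf(x)+\sum_{j\le N}m_je^{-\lambda_jx^2/2}+\sum_{k<N}\xi_kh_k(x).$$

This function integrates to $1$. By (14), the coefficient of $e^{-\lambda_jx^2/2}$ in the last sum has modulus at most $CN^{9/4}(\log n)^{-5}m_j$, which is less than $m_j$ for large $n$. So $f_\xi\in\mathcal S$, and its measure is $c_nM+\sum_jm_j'\delta_{\lambda_j}$ with $0\le m_j'\le2m_j$. Moreover,

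$$\sum_{\lambda_j\ge\lambda}m'_j\le\frac{2\bar M(\lambda)}{\log n},\qquad\sum_jm_j'e^{-\lambda_jy}\le\frac{2f(0)e^{-\tau y}}{\log n}\le\frac{Cp(y)}{\log n}.$$

Thus all the $f_\xi$ belong to $\mathcal U_\varepsilon(f)$ for large $n$.

Give the $\xi_k$ independent priors with density $r^{-1}\cos^2(\pi\xi_k/2r)$, whose Fisher information is $\pi^2/r^2$. The information on $\xi_k$ in one observation is $\int h_k^2/f_\xi\le1/c_n$. The van Trees inequality bounds the Bayes quadratic risk below by the inverse of the sum of the mean sample information and the prior information (Gill and Levit 1995). We apply it conditionally on the other coordinates. Every estimator of $\xi_k$ then has Bayes risk at least

$$(n/c_n+\pi^2/r^2)^{-1}=(1-o(1))/n.$$

For any estimator $\hat f$, put $\hat\xi_k=\langle\hat f-f_0,h_k\rangle/\|h_k\|^2$, where $f_0$ corresponds to $\xi=0$. Bessel's inequality gives

$$\|\hat f-f_\xi\|^2\ge\sum_{k<N}\|h_k\|^2(\hat\xi_k-\xi_k)^2 .$$

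Averaging over the prior and using (13) proves (11). □

### 6.7 Proof of Proposition 2

Write $t=\frac12\log n$. For $0\le a<b$, let $m=\mathrm{AGM}(b+a,b-a)$. Consider the classical Green equilibrium measure

$$\sigma_{a,b}(ds)=\frac{2m}{\pi^2}\,\frac{\mathbf 1_{(a,b)}(s)\,ds}{\sqrt{(s^2-a^2)(b^2-s^2)}}.$$

The image of $2s\,\sigma_{a,b}(ds)$ under $s\mapsto s^2$ is $2m/\pi$ times the arcsine law on $[a^2,b^2]$. Hence

$$S_{\sigma_{a,b}}=\frac m\pi,\qquad d_{\sigma_{a,b}}(\omega)=\frac{2m}{\pi\sqrt{(a^2+\omega^2)(b^2+\omega^2)}}.$$

For the same reason, $G_{\sigma_{a,b}}$ increases on $(0,a)$ and is constant on $(a,b)$. For $s>b$, its derivative is $-\frac{2m}\pi\{(s^2-a^2)(s^2-b^2)\}^{-1/2}$. By Gauss's formula for the AGM, the constant value is

$$\frac{2m}\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{b^2-a^2\sin^2\theta}}=1.$$

The potential is continuous on the half-plane. It is bounded by $1$ there, since $g(z,s)\le g(|z|,s)$.

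If $\mu$ is carried by $(0,b]$, then $4S_\mu-b^2x^2\le T_\mu(x)^2\le4S_\mu$. By (2),

$$V_f(\mu)\sim\sqrt{S_\mu}/\pi\qquad\text{when }b^2/S_\mu\to0.\tag{15}$$

*Case (i).* Take $a=\alpha/2$ and $b=\beta-\alpha/2$, so that $m=\mathrm{AGM}(\beta,\beta-\alpha)$. For $\delta>0$ and large $n$,

$$\psi_n\le(t+C_{\beta,\delta})\mathbf 1_{[a,b]}+2\log n\,\mathbf 1_{(0,\delta]}.$$

By Lemma 3(i)–(ii),

$$D_n(f)\le\sqrt{(t+C_{\beta,\delta})\,m/\pi^3}+\sqrt{2\delta\log n}.\tag{16}$$

Conversely, for $a<a'<b'<b$, we have $\psi_n\ge t-C$ on $[a',b']$ for large $n$. Lemma 3(iv) gives $D_n(f)\ge V_f((t-C)\sigma_{a',b'})$. Apply (15), then let $a'\to a$, $b'\to b$ and $\delta\to0$.

*Cases (ii) and (iii).* Let $c'<c<c''$. For $s$ beyond some fixed $R$, the obstacle $\psi_n(s)$ lies between $(t-c''s^\gamma)_+$ and $(t-c's^\gamma)_+$. By Lemma 3(ii), the range $(0,R]$ changes $\mathcal C_f$ by $O(\sqrt{\log n})$, which is negligible here. The stated constants are continuous in $c$, so it suffices to evaluate $\mathcal C_f((t-cs^\gamma)_+)$.

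We superpose equilibrium measures, as is done for Freud weights (Saff and Totik 1997). Let

$$b=(tw_\gamma/c)^{1/\gamma},\qquad\mu^*=t\int_0^1\sigma_{0,bu}\,\gamma u^{\gamma-1}du.$$

If $\Theta$ is uniform on $(0,\pi/2)$, then $G_{\sigma_{0,r}}(s)=\frac2\pi\arcsin\min(1,r/s)=\mathbb P(s\sin\Theta\le r)$. Therefore

$$G_{\mu^*}(s)=t\,\mathbb E\big(1-(s\sin\Theta/b)^\gamma\big)_+\ge(t-cs^\gamma)_+,$$

with equality on $(0,b]$. By Lemma 3(iv), $\mathcal C_f((t-cs^\gamma)_+)=V_f(\mu^*)$.

If $\gamma>1$, then $S_{\mu^*}=tb\gamma/(\pi(\gamma+1))$ and $b^2/S_{\mu^*}\to0$, so (15) gives (ii). If $\gamma=1$, then $b=2t/(\pi c)$, and direct integration gives

$$d_{\mu^*}(\omega)=c\big(\sqrt{1+b^2/\omega^2}-1\big),\qquad T_{\mu^*}(x)=\frac{2\log n}{\pi\sqrt{x^2+4c}}.$$

Then (2) gives (iii).

*Cases (iv) and (v).* Let $I_n=\int_{\log n}^\infty\Psi_n(\lambda)_+\,d\lambda/\lambda$. Given $\varepsilon>0$, choose $R$ such that $(1+\varepsilon)\int_{1/R}^Rg(1,u)\,du/u\ge\pi^2/2$. Since $\Psi_n$ is nonincreasing, the measure

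$$(1+\varepsilon)\frac2{\pi^2}\,\Psi_n\big(\max(s/R,\log n)\big)_+\mathbf 1_{s\ge(\log n)/R}\,\frac{ds}s$$

has potential at least $(\Psi_n)_+\ge\psi_n$ on $[\log n,\infty)$. We bound its cost by Lemma 3(i), and treat $(0,\log n]$ by Lemma 3(ii). Uniformly over $f\in\mathcal S(L)$, this gives

$$D_n(f)\le(1+\varepsilon)\frac{2f(0)}{\pi^2}I_n+C_{\varepsilon,L}\log n.\tag{17}$$

Suppose that $I_n/\log n\to\infty$. By (17), the infimum in (3) may be restricted to measures with $V_f(\mu)\le CI_n$. Lemma 3(v), with lower limit $C_\delta I_n$, gives

$$D_n(f)\ge\frac{2F(\delta)}{\pi^2\delta}\Big(I_n-2\log n\,\log\frac{C_\delta I_n+\alpha}{\log n}\Big)=\frac{2F(\delta)}{\pi^2\delta}\,I_n(1-o(1)).$$

Letting $\delta\to0$ shows that $D_n(f)\sim2f(0)I_n/\pi^2$. Finally, $I_n\sim t(1/\gamma-1)\log\log n$ in case (iv), and $I_n\sim2t^2/(4r+1)$ in case (v). □

### 6.8 Proof of Theorem 3

On $\mathcal G(\alpha_0,\beta)$, both $f(0)$ and $b_n$ are bounded. Inequality (16) holds uniformly on this class, with

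$$m=\mathrm{AGM}(\beta,\beta-\alpha)\le\mathrm{AGM}(\beta,\beta-\alpha_0).$$

If $\alpha=\beta$, the obstacle is carried by one point and $D_n(f)=0$. Theorem 1 then gives the upper bound.

For the lower bound, choose $f$ whose mixing law is uniform on $[\alpha_0,\beta]$. Then $\mathcal U_{1/2}(f)\subset\mathcal G(\alpha_0,\beta)$, and we apply Theorem 2 and Proposition 2(i).

On $\mathcal S(L)$, we have $I_n\le2(t+\log L)^2\sim\frac12\log^2n$ and $\log b_n\le C\log n$. The upper bound follows from (17) and Theorem 1.

For the lower bound, take $M(d\lambda)$ proportional to $d\lambda/(\lambda\log^2\lambda)$ on $[e,\infty)$, and rescale the resulting density so that $f(0)=L/(1+\varepsilon)$. Then $\mathcal U_\varepsilon(f)\subset\mathcal S(L)$. Apply Theorem 2 and Proposition 2(v) with $r=0$, and let $\varepsilon\to0$. □

## References

Allard, T., Bölcskei, H. (2026). Entropy and minimax risk of hypoelliptic pseudodifferential operators. arXiv:2603.23744.

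Andrews, D. F., Mallows, C. L. (1974). Scale mixtures of normal distributions. *Journal of the Royal Statistical Society, Series B*, *36*, 99–102.

Belomestny, D., Comte, F., Genon-Catalot, V. (2019). Sobolev-Hermite versus Sobolev nonparametric density estimation on ℝ. *Annals of the Institute of Statistical Mathematics*, *71*, 29–62.

Borwein, P., Erdélyi, T., Zhang, J. (1994). Müntz systems and orthogonal Müntz–Legendre polynomials. *Transactions of the American Mathematical Society*, *342*, 523–542.

Chen, J., Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *The Annals of Statistics*, *36*, 1127–1155.

Ghosal, S., van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics*, *29*, 1233–1263.

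Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, *1*, 59–79.

Han, Y., Shetty, A., Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Ibragimov, I. A., Has'minskii, R. Z. (1983). On a density estimation within a class of entire functions. *Theory of Probability and its Applications*, *27*, 551–562.

Ignatiadis, N., Sen, B. (2025). Empirical partially Bayes multiple testing and compound χ² decisions. *The Annals of Statistics*, *53*. arXiv:2303.02887.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli*, *20*, 1802–1818.

Kim, A. K. H., Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electronic Journal of Statistics*, *16*, 1461–1484.

Massart, P. (2007). *Concentration inequalities and model selection*. Lecture Notes in Mathematics, 1896. Berlin: Springer.

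Ransford, T. (1995). *Potential theory in the complex plane*. Cambridge: Cambridge University Press.

Saff, E. B., Totik, V. (1997). *Logarithmic potentials with external fields*. Berlin: Springer.

Watson, G. S., Leadbetter, M. R. (1963). On the estimation of the probability density, I. *The Annals of Mathematical Statistics*, *34*, 480–491.
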